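# Sparse Networks and Stochastic Meritocracies: How Many Contacts Does Entrenchment Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pokharel, Sen, Das and Ziani showed that under fair, meritocratic admissions, any affinity advantage $\epsilon>0$ for the leading group separates two identical groups in the long-run expected dynamics. They interpret this advantage as a network effect, but it depends on a census of the whole population. We determine how far their result extends to networks. Each person's advantage may be an arbitrary function of the types of $d$ contacts. We assume only that the network treats the two groups of size $N$ symmetrically and that nobody is a contact of more than $N^{o(1)}$ people. Below an explicit value of $d$, the expected gap vanishes as time and population grow, on every such network. Let $\alpha$ be the capacity and $p$ the efficacy of admission. When $p>1/2$, $\epsilon\le 1-p$, and rejected people do not inherit a high type, our bound is tight up to an absolute constant: the number of contacts needed to entrench a gap is
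$$\Theta\Big(\frac{1-p}{\epsilon}+\frac{\alpha(1-p)^2}{\epsilon^2}\Big).$$
We also show that monotone advantages with diminishing returns, such as referrals, cannot entrench a gap at any degree if $\epsilon<\alpha(1-p)/(1-\alpha)$. This threshold cannot be raised.

## 1 Introduction

When admission to a scarce program improves the prospects of the next generation, a rule that is fair in every round can still produce lasting inequality. Pokharel et al. [2025] give a minimal example. Two identical groups compete for college seats, which cover a fraction $\alpha$ of the population. High types have priority, and college produces a high type with probability $p$. Rejected members of the group with more high types receive a bonus $\epsilon$ in their chance of becoming high. Their Theorem 4 shows that the expected dynamics converge to a separated fixed point for every $\epsilon>0$. They attribute the bonus to networks, and suggest that other forms of positive group feedback should behave alike. In their model, however, every person responds to the types of all $2N$ people. Does the conclusion survive when each person knows only a few others?

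We keep their selection rule and make the bonus local. A rejected person receives a bonus between $0$ and $\epsilon$, determined by the types of at most $d$ contacts. The rule may differ across people, need not be monotone, and may change along with the network in every generation. We require that the two groups be treated symmetrically and that there be no hubs. Both requirements serve to exclude gaps that the network creates directly.

Our main result is a lower bound on $d$ that holds for all these networks and rules. For fixed $\alpha$ and $p$ it grows as $1/\epsilon^2$. For example, take the values $\alpha=0.3$ and $p=0.9$ used by Pokharel et al., and a bonus of one percentage point. Then no such network with at most $148$ contacts per person sustains a gap in a large population.

The bound is tight in the setting of their Theorem 4, provided $p>1/2$ and $\epsilon\le 1-p$. With a constant factor more contacts, a sampled version of their mechanism creates a gap from any initial state and keeps it for exponentially many generations. The shape of the bonus matters as well. If it is monotone with diminishing returns and $\epsilon<\alpha(1-p)/(1-\alpha)$, then no degree suffices.

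**Paper Structure.**

a) Section 2 discusses earlier work, and Section 3 introduces the **Local Affinity** model.

b) Section 4 states the lower bound, the matching constructions, and the result on diminishing returns.

c) Section 5 discusses scope and implications. Appendix A contains the proofs.

To our knowledge, this is the first tight bound, over all local rules and all symmetric networks without hubs, on the connectivity that meritocratic selection needs in order to entrench a gap.

## 2 Background and related work

**Long-term Fairness.** Liu et al. [2018] and Mouzannar et al. [2019] study how selection changes the qualifications of groups. Their feedback, like that of Pokharel et al. [2025], is described at the level of whole groups. Pokharel et al. prove parity when there is no bonus and separation when the bonus depends on a census. Our results determine which of these outcomes can occur in between.

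**Networks and Group Inequality.** Bowles et al. [2014] show that spillovers and segregation can destabilize equality between identical groups. Bolte et al. [2020] study referrals and obtain convergence to equal employment when referrals are balanced. Both analyze particular spillover mechanisms through aggregate dynamics. Our negative results hold for whole classes of rules on arbitrary symmetric graphs without hubs. The result on diminishing returns uses the principle of Mossel and Roch [2010] that local submodularity implies global submodularity.

**Memory in Noisy Networks.** An entrenched lead stores one bit, namely which group is ahead. Evans and Schulman [1999] bounded the information that survives in a noisy circuit, and Polyanskiy and Wu [2017, Theorem 5] recast their method as percolation. McCann and Pippenger [2008] used the method to show that cellular automata with fault rate $1/2-\xi$ need degree $\Omega(1/\xi^2)$. Makur et al. [2020] analyze majority rules on random and expander graphs. Our lower bound uses the Evans–Schulman method, and our constructions are in the spirit of the majority constructions.

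These results do not apply directly, for two reasons. First, types are largely inherited, so the contraction coefficient of a person's update does not tend to zero with $\epsilon$. Second, the capacity constraint makes every update depend on the entire population. We remove the second dependence by a coupling. We then split each update into an inherited part and a noisy part, in which the lottery for leftover seats masks the bonus. This split produces the dependence on $\alpha$ and $1-p$.

## 3 Model

The population is $\mathcal V=\{A,B\}\times[N]$. A state is a vector $h\in\{0,1\}^{\mathcal V}$, where $h_v=1$ means that $v$ is a high type. Let $X_A(t)$ and $X_B(t)$ be the fractions of high types in generation $t$. Write $\Delta=X_A-X_B$ and $\bar x=(X_A+X_B)/2$. Throughout, $0<\alpha<1/2$, $\epsilon>0$, $q\ge0$ and $q+\epsilon<p<1$.

### Selection Rule

We use the allocation rule $\mathcal A$ of Pokharel et al. In both groups it admits high and low types at the respective rates
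$$r_1(\bar x)=\min\{1,\alpha/\bar x\},\qquad r_0(\bar x)=\frac{(\alpha-\bar x)_+}{1-\bar x},$$
with $r_1(0)=1$ and $r_0(1)=0$. Each of the four (group, type) classes receives its quota, rounded up or down by any fixed convention. Seats within a class are assigned uniformly at random. Both rates are $1/\alpha$-Lipschitz, $r_1\ge r_0$, and $x\,r_1(x)+(1-x)\,r_0(x)=\alpha$.

### Type Transitions

A *network* specifies, for each person $v$ and generation $t$, a set of contacts $\Gamma_t(v)\subseteq\mathcal V$ and a *rule* $f_{v,t}(h)\in[0,1]$ that depends only on the types of those contacts. It may be random, provided it is drawn independently of everything else.

**Model 1 (Local Affinity).** Given the state and the admitted set, people transition independently. An admitted person becomes high with probability $p$. A rejected person $v$ becomes high with probability $q\,h_v+\epsilon f_{v,t}(h)$.

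The Affinity Advantage model of Pokharel et al. is the case where $\Gamma_t(v)=\mathcal V$ and $f_{v,t}$ indicates that $v$'s group has more high types.

**Definition 1.** A network has *degree* $d$ if everyone has at most $d$ contacts in each generation. It has *reach* $D\ge2$ if everyone is a contact of at most $D$ people in each generation. Let $\dagger$ exchange $(A,i)$ with $(B,i)$ for all $i$. The network is *symmetric* if $\Gamma_t(v^\dagger)=\Gamma_t(v)^\dagger$ and $f_{v^\dagger,t}(h^\dagger)=f_{v,t}(h)$. For a random network, these conditions must hold for every realization.

**Definition 2.** A family of networks, one for each large $N$, is *admissible* if it is symmetric and has reach $N^{o(1)}$. It *entrenches* a gap if $\limsup_N\mathbb E|\Delta(t_N)|>0$ for some initial states and some times $t_N\to\infty$. The *critical degree* $d^*$ is the least $d$ for which an admissible family of degree $d$ entrenches a gap.

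This notion of entrenchment is deliberately weak, which makes the lower bound stronger.

## 4 Main Results

Define
$$\epsilon_0=\frac{\alpha(1-p)}{1-\alpha},\qquad s=(\epsilon_0-\epsilon)_+,\qquad a=\frac{ps}{\epsilon},\qquad b=\frac{(1-p)(1+s)}{\epsilon},$$
$$d_0=\Big(\sqrt{ab}+\sqrt{(1+a)(1+b)}\Big)^2-1 .$$
When $\epsilon<\epsilon_0$, the expected dynamics eventually leave seats for low types, whatever the network does. When $\epsilon\ge\epsilon_0$, the formula reduces to $d_0=(1-p)/\epsilon$.

### 4.1 Few Contacts

**Theorem 1.** Let $d<d_0$. There are constants $K$ and $\lambda<1$, depending only on $\alpha,p,\epsilon,d$, such that for every symmetric network of degree $d$ and reach $D$, every initial state, and all $t\ge T\ge0$,
$$\mathbb E|\Delta(t)|\le K\lambda^{T}+\frac{(KD)^T}{\sqrt N}.\tag{1}$$
Consequently $d^*\ge d_0$.

*Proof Sketch.* Over $T$ generations, the admission rates can be replaced by deterministic ones. We then trace a person's type backward in time. A bonus of size $\epsilon$ hidden behind a lottery carries only $O(\epsilon^2)$ information. The people whose types matter therefore form a branching process, which is subcritical when $d<d_0$. See Appendices A.1 and A.2. ∎

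For the last claim of the theorem, take $T=\min\{t,\lfloor\log N/(4\log KD)\rfloor\}$. The second term of (1) is then at most $N^{-1/4}$, and $T\to\infty$ whenever $t\to\infty$ and $D=N^{o(1)}$. For bounded reach this gives $\mathbb E|\Delta(t)|=O(\lambda^t+N^{-c})$ for some $c>0$.

**Remark 1 (Hubs).** Some limit on reach is necessary. Let $q=0$ and $\epsilon<\epsilon_0$, and let each person's rule be the type of the first member of their own group. From the second generation on, these two role models differ with probability bounded away from zero. Indeed, each is admitted with probability bounded below and then receives an independent outcome. When they differ, the bonus shifts the conditional mean of the next gap by at least $\epsilon(1-2\alpha)-O(1/N)$. Hence $\mathbb E|\Delta(t)|+\mathbb E|\Delta(t+1)|$ stays bounded below, although $d=1$.

### 4.2 Many Contacts

In this subsection we set $q=0$, as Pokharel et al. do in their Theorem 4.

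**Definition 3 (Comparison network).** In each generation, draw independent uniform permutations $\pi_1,\dots,\pi_{2k}$ of $[N]$. Person $i$ of either group samples the members $\pi_1(i),\dots,\pi_k(i)$ of their own group and the members $\pi_{k+1}(i),\dots,\pi_{2k}(i)$ of the other group. The rule equals $1$ if the first sample contains strictly more high types, counted with multiplicity, and equals $0$ otherwise.

This network is symmetric, with degree and reach $2k$. Let $\Psi_k(x)=\mathbb E(S-1)_+$, where $S$ is the difference of two independent $\mathrm{Bin}(k,x)$ variables.

**Theorem 2.** Let $q=0$, $\epsilon\le1/2$ and $k\ge2$. Suppose that one of the following holds:

a) $\epsilon\,\Psi_k(\alpha p)>p\,\epsilon_0$;

b) $p>1/2$ and $\epsilon(1-2\alpha)(1-e^{-k\alpha/5})>4\alpha(1-p)$.

Then there are $\gamma,c>0$ such that, for large $N$ and every initial state, the comparison network has a stopping time $\tau$ with the following properties. Its mean is $O(\log N)$. With probability at least $1-e^{-cN}$, the same group leads by at least $\gamma$ in every generation from $\tau$ to $\tau+e^{cN}$.

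The proof is in Appendix A.3. Together, Theorems 1 and 2 determine the critical degree.

**Theorem 3.** Let $q=0$ and $M=\max\{(1-p)/\epsilon,\ \alpha(1-p)^2/\epsilon^2\}$.

a) If $p>1/2$ and $\epsilon\le1-p$, then $M\le d^*\le1026\,M$.

b) Fix $\alpha$ and $p$, and put $Q=\alpha p(1-p)^2/\big((1-\alpha)^2\epsilon^2\big)$. As $\epsilon\to0$,
$$(4-o(1))(1-\alpha p)\,Q\ \le\ d^*\ \le\ \frac{2\pi+o(1)}{1-\alpha p}\,Q .$$

c) Fix $p$ and $\epsilon$ such that $(1-p)/\epsilon$ is not an integer. For all sufficiently small $\alpha$, $d^*=\lceil(1-p)/\epsilon\rceil$.

The proof is in Appendix A.4, and we have not optimized the constant $1026$. The upper bounds in a) and b) come from Theorem 2, so the gap arises spontaneously. The upper bound in c) uses a referral network started from a state in which one group is already excluded.

For small $\epsilon$, contacts need not be redrawn, and the gap can have the same order as in the census model.

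**Proposition 1.** Let $q=0$, $p>1/2$ and $\epsilon<\epsilon_0$. There is an admissible family of time-invariant networks, of degree at most an absolute constant times $M$, with the following property. From suitable initial states, with probability at least $1-e^{-cN}$, we have $\Delta(t)\ge\epsilon/(8(1-p))$ for all $t\le e^{cN}$. Here $c>0$ does not depend on $N$.

The proof is in Appendix A.5. For comparison, the expected dynamics of the census model map a gap $\Delta>0$ to at most $p\Delta+\epsilon$. Its fixed point therefore has gap at most $\epsilon/(1-p)$.

### 4.3 Diminishing Returns

A rule has *diminishing returns* if it is nondecreasing and submodular in the set of high-type contacts. Examples include referrals, where one high contact suffices, and nondecreasing concave functions of the number of high contacts.

**Theorem 4.**

a) Let $\epsilon<\epsilon_0$. Then (1) holds for every symmetric network of reach $D$ whose rules have diminishing returns, whatever its degree. The constants $K$ and $\lambda<1$ depend only on $\alpha,p,\epsilon$.

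b) Let $\epsilon>\epsilon_0$ and $q=0$. Then some admissible family of bounded degree, with rules that have diminishing returns, entrenches a gap.

The proof is in Appendix A.6.

## 5 Discussion and Conclusion

The conclusion that every $\epsilon>0$ entrenches a lead does not extend to symmetric networks of any fixed degree without hubs. On such networks, a sufficiently small advantage persists only if some people respond to order $1/\epsilon^2$ contacts and some rule is non-monotone or has increasing returns.

**Limitations of Modeling Choices.** The lower bound concerns the maximum degree, and it concerns large populations with the other parameters fixed. It allows $q>0$, whereas the constructions assume $q=0$. Theorem 3b) leaves a factor of $\pi/(2(1-\alpha p)^2)$ between the bounds. As $\alpha\to0$ this tends to $\pi/2$, the factor that also separates the Evans–Schulman bound from majority in noisy circuits. We do not close it.

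**Impact.** Pokharel et al. observe numerically that additional capacity weakens separation. Theorem 3a) quantifies a related protection. Once $\alpha$ exceeds $\epsilon/(1-p)$, the number of contacts needed for entrenchment grows in proportion to $\alpha$. The protection comes from the lottery for leftover seats, which makes a person's type a noisy record of whether they received the bonus.

## A Proofs of Theoretical Results

Logarithms are natural. In the proofs of Theorems 1 and 4a) we condition on the network.

### A.1 Removing the Capacity Constraint: Preliminaries

Fix an initial state $h(0)$, and define an *auxiliary chain* $g$ with $g(0)=h(0)$. Put $m_t=\mathbb E\,\bar x(g(t))$. In generation $t$, each $v$ is admitted independently with probability $r_{g_v(t)}(m_t)$ and then transitions as in Model 1.

Once the numbers $m_t$ are fixed, the coordinates of $g$ update independently given the current state. Write $P_{v,t}(g)$ for the probability that $v$ becomes high. We may run this chain from any state with the same numbers $m_t$. On a symmetric network it commutes with $\dagger$.

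**Lemma 1.** With $L=D+1+1/\alpha$, we have $\mathbb E\big|\Delta(h(T))-\mathbb E\Delta(g(T))\big|\le(3L)^T/\sqrt N$.

*Proof.* Drive both chains by independent uniform variables $U_{v,t}$ and $U'_{v,t}$. In $g$, admit $v$ if $U_{v,t}\le r_{g_v(t)}(m_t)$. In $h$, each class admits its members with the smallest $U_{v,t}$. In both chains, $v$ becomes high if $U'_{v,t}$ is below its transition probability.

Resampling $(U_{v,j},U'_{v,j})$ changes at most $(D+1)^{t-1-j}$ coordinates of $g(t)$. By the Efron–Stein inequality, both $\bar x(g(t))$ and $\Delta(g(t))$ have variance at most
$$\frac12\sum_{j<t}2N\,\frac{(D+1)^{2(t-1-j)}}{N^2}\le\frac{(D+1)^{2t}}N .$$

Let $e_t$ be the expected fraction of people on whom $h(t)$ and $g(t)$ disagree. A disagreement at $v$ in generation $t+1$ requires one of three events.

1. The chains disagree at $v$ or at a contact of $v$. The expected fraction of such people is at most $(D+1)e_t$.
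2. Admission of $v$ in $h$ differs from the event $U_{v,t}\le r_{h_v(t)}(\bar x(h(t)))$. Within a class these two sets of people are nested, and their sizes differ in expectation by at most $\sqrt N/2+1$. The four classes contribute a fraction of at most $3/\sqrt N$.
3. $U_{v,t}$ lies between $r_{h_v(t)}(\bar x(h(t)))$ and $r_{h_v(t)}(m_t)$. This has probability at most $\big(e_t+(D+1)^t/\sqrt N\big)/\alpha$.

Hence $e_{t+1}\le Le_t+L^{t+1}/\sqrt N$, and so $e_T\le TL^T/\sqrt N$. The quantity in the lemma is at most $2e_T+(D+1)^T/\sqrt N\le(2T+1)L^T/\sqrt N$. ∎

Put $\beta=s/(1+s)$.

**Lemma 2.** There is $t_0=t_0(\alpha,p,\epsilon)$ such that $r_0(m_t)\ge\beta$ for all $t\ge t_0$. If $\epsilon<\epsilon_0$, then also $r_1(m_t)=1$ for all $t\ge t_0$.

*Proof.* If $\epsilon\ge\epsilon_0$, then $\beta=0$ and we take $t_0=0$. Otherwise let $\delta=s(1-\alpha)>0$. In expectation, a fraction $\alpha$ of the population is admitted, and a fraction $(m_t-\alpha)_+$ consists of rejected high types. Therefore
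$$m_{t+1}\le\alpha p+\epsilon(1-\alpha)+(m_t-\alpha)_+=\max\{\alpha,m_t\}-\delta .$$
Thus $m_t\le\alpha-\delta$ for $t\ge\lceil1/\delta\rceil$. For such $t$ we have $r_1=1$ and $r_0/(1-r_0)=(\alpha-m_t)/(1-\alpha)\ge s$. ∎

### A.2 Proof of Theorem 1

The proof has three steps.

1. We bound the contraction of one binary channel (Lemma 3).
2. We use this bound to show that each person in the auxiliary chain forgets the initial state (Lemma 4).
3. We compare the initial state with its mirror image.

Put $\eta=1/(1+d_0)$.

**Lemma 3.** Let $u$ and $Y$ be bits with $\mathbb P[Y=1\mid u,W,Z]=(a+u)/(a+b+1)$. Then $I(W;Y\mid Z)\le\eta\,I(W;u\mid Z)$.

*Proof.* Let $H$ be the binary entropy, and put $\psi(y)=H\big(\frac{a+y}{a+b+1}\big)-\eta H(y)$. By Cauchy–Schwarz,
$$(a+y)(b+1-y)=\big(a(1-y)+(a+1)y\big)\big(by+(b+1)(1-y)\big)\ge\frac{y(1-y)}{\eta}.$$
Hence
$$\psi''(y)=\frac{\eta}{y(1-y)}-\frac1{(a+y)(b+1-y)}\ge0 .$$
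Condition on $Z$, and let $y_W=\mathbb P[u=1\mid W]$. Then $I(W;Y)-\eta I(W;u)=\psi(\mathbb Ey_W)-\mathbb E\psi(y_W)\le0$. ∎

Let $w=(1-\beta)(p-\epsilon)$ and $\lambda_0=w+(1-w)\eta(d+1)$. Since $d<d_0$, we have $\lambda_0<1$.

**Lemma 4.** For any two initial states of the auxiliary chain, any $v$ and any $T\ge t_0$, the two probabilities of $g_v(T)=1$ differ by at most $2\lambda_0^{(T-t_0)/2}$.

*Proof.* Fix $t\ge t_0$. By Lemma 2, $r'=(r_{g_v}(m_t)-\beta)/(1-\beta)$ lies in $[0,1]$. Define
$$\xi=r'+(1-r')\frac{q\,g_v}{p-\epsilon},\qquad \zeta=r'+(1-r')f_{v,t}(g).$$
Both lie in $[0,1]$. The first depends only on $g_v$, and the second only on $g_v$ and the contacts of $v$.

With $e=(1-\beta)\epsilon$, we have $\beta p=ae$, $1-p=be$ and $1-w=(a+b+1)e$. Hence
$$P_{v,t}(g)=\beta p+w\,\xi+e\,\zeta=w\,\xi+(1-w)\frac{a+\zeta}{a+b+1}.$$
We can therefore generate $g_v(t+1)$ with a private coin. With probability $w$, output a $\mathrm{Bernoulli}(\xi)$ bit. Otherwise, pass a $\mathrm{Bernoulli}(\zeta)$ bit through the channel of Lemma 3.

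Let a fair bit $W$ select the initial state. Let $Z$ be any function of $g(t)$ and of the other people's randomness in generation $t$. Revealing the private coin, and applying data processing and Lemma 3, gives
$$I(W;g_v(t+1),Z)\le w\,I(W;g_v(t),Z)+(1-w)\Big[(1-\eta)I(W;Z)+\eta\,I\big(W;g_{\{v\}\cup\Gamma_t(v)}(t),Z\big)\Big].$$
The right side is the average of $I(W;g_{R_v}(t),Z)$ over a random set $R_v$. This set equals $\{v\}$ with probability $w$, equals $\{v\}\cup\Gamma_t(v)$ with probability $(1-w)\eta$, and is otherwise empty. In particular $\mathbb E|R_v|\le\lambda_0$.

Write $I_t(\Lambda)=I(W;g_\Lambda(t))$ for $\Lambda\subseteq\mathcal V$. Apply the inequality to the members of $\Lambda$ one at a time. At each stage, $Z$ consists of the remaining outputs and the coordinates of $g(t)$ already exposed. This yields
$$I_{t+1}(\Lambda)\le\mathbb E\,I_t\Big(\bigcup_{v\in\Lambda}R_v\Big).$$
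Since $I_{t_0}(\Lambda)\le|\Lambda|\log2$, induction gives $I_t(\Lambda)\le\lambda_0^{t-t_0}|\Lambda|\log2$.

If the two probabilities in the lemma differ by $\delta$, Pinsker's inequality gives $I_T(\{v\})\ge\delta^2/2$. The claim follows. ∎

Apply Lemma 4 to $h(0)$ and $h(0)^\dagger$. By symmetry, the probability that $v$ is high from the second state equals the probability that $v^\dagger$ is high from the first. Averaging over $v$ in group $A$ gives
$$|\mathbb E\Delta(g(T))|\le2\lambda_0^{(T-t_0)/2},$$
a bound that is trivial for $T<t_0$. Together with Lemma 1, this proves (1) for $t=T$, with $\lambda=\sqrt{\lambda_0}$. The bound is uniform over initial states and networks, so for larger $t$ we condition on $h(t-T)$. ∎

### A.3 Proof of Theorem 2

The proof has three steps.

1. We show that the expected dynamics amplify a small relative gap (Lemma 5).
2. We find an interval that traps $\bar x$ and on which this amplification holds.
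3. We control the fluctuations.

Constants may depend on $\alpha,p,\epsilon,k$, but not on $N$.

At a state with fractions $x=(x_A,x_B)$, group $i$ has admitted fraction $\sigma_i=r_0(1-x_i)+r_1x_i$, up to rounding. Note that $\sigma_A+\sigma_B=2\alpha$. Let $S=\mathrm{Bin}(k,x_A)-\mathrm{Bin}(k,x_B)$ with independent terms, and put $\phi_A=\mathbb P[S>0]$ and $\phi_B=\mathbb P[S<0]$. Each person's samples are independent and uniform. Up to $O(1/N)$, the conditional mean of $X_i(t+1)$ is therefore
$$F_i=p\,\sigma_i+\epsilon(1-\sigma_i)\phi_i .$$
The average $\bar F=(F_A+F_B)/2$ lies in $[\alpha p,3/4]$.

**Lemma 5.** If $0<x_B\le x_A<1$, then $x_BF_A-x_AF_B\ge(x_A-x_B)B(x)$, where
$$B(x)=\epsilon(1-r_0)\,\mathbb E(-S-1)_+-p\,r_0 .$$

*Proof.* First, $x_B\sigma_A-x_A\sigma_B=-r_0(x_A-x_B)$. Next, use $1-\sigma_i=(1-r_0)(1-x_i)+(1-r_1)x_i$ and $\phi_A\ge\phi_B$ to obtain
$$x_B(1-\sigma_A)\phi_A-x_A(1-\sigma_B)\phi_B\ge(1-r_0)\,x_B(1-x_A)\,(\phi_A-\theta\phi_B),$$
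where $\theta=\frac{x_A(1-x_B)}{x_B(1-x_A)}\ge1$.

The variable $S$ is a sum of $k$ independent steps in $\{-1,0,1\}$, and $+1$ is $\theta$ times as likely as $-1$. Hence $\mathbb P[S=j]=\theta^j\,\mathbb P[S=-j]$, and
$$\phi_A-\theta\phi_B=\sum_{j\ge1}(\theta^j-\theta)\,\mathbb P[S=-j]\ge(\theta-1)\,\mathbb E(-S-1)_+ .$$
Finally, $x_B(1-x_A)(\theta-1)=x_A-x_B$. ∎

**The trapping interval.** On the diagonal $x_A=x_B=y$,
$$B=(1-r_0)\Big[\epsilon\Psi_k(y)-\frac{p(\alpha-y)_+}{1-\alpha}\Big].$$
Since $k\ge2$, this is positive on $[\alpha,4/5]$.

Suppose a) holds. The function $\Psi_k$ is nondecreasing on $[0,1/2]$, because $S$ is a simple random walk run for $\mathrm{Bin}(k,2y(1-y))$ steps and $(\cdot-1)_+$ is convex. So $B>0$ on the diagonal over $J=[\alpha p-\delta,4/5]$, for some $0<\delta\le\alpha p/2$. Every state has $\bar F$ in the interior of $J$.

Suppose b) holds, and take $J=[\alpha,4/5]$. Every state has $\bar F\ge\alpha p>\alpha/2$. If $\bar x\in[\alpha/2,4/5]$, each step of $S$ is nonzero with probability at least $2\bar x(1-\bar x)\ge\alpha/5$. Given any positive number of nonzero steps, $S=0$ has probability at most $1/2$. Therefore
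$$\bar F\ge\alpha p+\frac\epsilon2(1-2\alpha)\,\mathbb P[S\ne0]\ge\alpha p+\frac\epsilon4(1-2\alpha)(1-e^{-k\alpha/5})>\alpha .$$

Now let $z(x)=(x_A-x_B)/(x_A+x_B)$, with $z(0,0)=0$. In either case, compactness gives $\kappa>0$ and $z_0\in(0,1/5)$ such that $B\ge\kappa$ whenever $\bar x\in J$ and $0\le z\le z_0$. In that region,
$$z(F)-z(x)=\frac{2(x_BF_A-x_AF_B)}{(x_A+x_B)(F_A+F_B)}\ge\kappa z(x).$$
For fixed $\bar x$, both $\sigma_A$ and $\phi_A$ are nondecreasing in $z$. Since $\epsilon<p$, so is $F_A$. Likewise $F_B$ is nonincreasing in $z$. Hence
$$z(F)\ge(1+\kappa)\min\{z(x),z_0\}\qquad\text{whenever }\bar x\in J,\ z(x)\ge0,\tag{2}$$
and symmetrically for $z(x)\le0$.

**Fluctuations.** Condition on the state and the admitted set. The next count of high types in a group is a function of independent coins and permutations. Changing one coin changes it by at most $1$, and a transposition in one permutation changes it by at most $2$. Azuma's inequality gives
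$$\mathbb P\big[|X_i(t+1)-F_i|\ge u/\sqrt N\big]\le Ce^{-cu^2}\qquad(u\ge0).\tag{3}$$
The same bound holds for $|z(t+1)-z(F)|$, because $|z(y)-z(F)|\le\|y-F\|_1/(\alpha p)$ for every $y\in[0,1]^2$. It also follows that $\bar x$ enters $J$ within two generations and then stays in $J$, with failure probability $Ce^{-cN}$ per generation.

Let $\tau$ be the first time at which $\bar x\in J$ and $|z|\ge z_0$. By (2) and (3), these conditions and the sign of $z$ are preserved in each later generation, except with probability $Ce^{-cN}$. A union bound gives the persistence claim, with $\gamma=\alpha pz_0$ and a smaller $c$.

To bound $\mathbb E\tau$, we use a symmetry-breaking argument of the kind in Doerr et al. [2011]. Given the state, the admitted set and the network, $N\Delta(t+1)$ is a sum of independent bounded variables with total variance $\Theta(N)$. Fix a large constant $u$. By the Berry–Esseen theorem, three generations from any state give $\bar x\in J$ and $|z|\ge u/\sqrt N$ with probability at least some $c(u)>0$, for all large $N$.

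Put $\ell_j=\min\{z_0,(1+\kappa/2)^ju/\sqrt N\}$. By (2) and (3), a state with $\bar x\in J$ and $|z|\ge\ell_j$ moves to one with $\bar x\in J$ and $|z|\ge\ell_{j+1}$, except with probability $Ce^{-cN\ell_j^2}$. For large $u$ and $N$, these probabilities sum to at most $1/2$ over the $O(\log N)$ steps needed to reach $z_0$. Each block of $O(\log N)$ generations thus succeeds with probability bounded below, so $\mathbb E\tau=O(\log N)$. ∎

### A.4 Proof of Theorem 3

Under the hypotheses of Theorem 2, the comparison network entrenches a gap: take $t_N=N$.

**Part a).** Expanding the square gives $d_0\ge b(1+4a)$. Since $p>1/2$ and $\epsilon_0\ge\alpha(1-p)$,
$$d_0\ge\frac{1-p}\epsilon\Big(1+2\Big(\frac{\epsilon_0}{\epsilon}-1\Big)_+\Big)\ge M .$$
For the upper bound, take $k=\lceil512M\rceil$. Since $M\ge1$, we have $2k\le1026M$. There are two cases.

Suppose $k\alpha\ge32$. The variable $S$ defining $\Psi_k(\alpha p)$ has variance $\nu=2k\alpha p(1-\alpha p)\ge k\alpha/2\ge16$, and $\mathbb ES^4\le\nu+3\nu^2\le4\nu^2$. Hölder's inequality gives $\mathbb E|S|\ge\sqrt\nu/2$. Hence
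$$\Psi_k(\alpha p)\ge\frac{\sqrt\nu}4-\frac12\ge\frac{\sqrt\nu}8\ge\frac{2\alpha(1-p)}\epsilon>\frac{p\,\epsilon_0}\epsilon ,$$
which is condition a) of Theorem 2.

Suppose $k\alpha<32$. Then $\alpha<1/16$ and $1-e^{-k\alpha/5}\ge k\alpha/40$. The left side of condition b) is therefore at least $\frac7{320}\epsilon k\alpha\ge11\alpha(1-p)$, so that condition holds.

**Part b).** As $\epsilon\to0$, we have $d_0\sim4ab\sim4(1-\alpha p)Q$. By the central limit theorem and uniform integrability, $\Psi_k(\alpha p)\sim\sqrt{k\alpha p(1-\alpha p)/\pi}$ as $k\to\infty$. For any fixed $\delta>0$ and all small $\epsilon$, condition a) of Theorem 2 therefore holds once $2k\ge(1+\delta)\,2\pi Q/(1-\alpha p)$.

**Part c).** The lower bound follows from $d_0\ge b\ge(1-p)/\epsilon$.

For the upper bound, let $d=\lceil(1-p)/\epsilon\rceil$. Give each person $d$ contacts in their own group, drawn through fresh uniform permutations in each generation. Let the rule indicate that at least one contact is high.

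Suppose $X_A\ge2\alpha$ and $X_B=0$. Then $r_0=0$, so group $B$ receives neither seats nor bonuses and remains at $0$. Up to $O(1/N)$, the next value of $X_A$ has mean at least
$$2\alpha p+(1-2\alpha)\,\epsilon\,\big(1-(1-2\alpha)^d\big)=2\alpha(p+d\epsilon)-O(\alpha^2).$$
Since $p+d\epsilon>1$, this exceeds $2\alpha$ for small $\alpha$. By concentration as in (3), both conditions persist for exponentially many generations with probability $1-o(1)$. ∎

### A.5 Proof of Proposition 1

Put $\gamma=\epsilon/(8(1-p))$ and $k=\lceil K\alpha(1-p)^2/\epsilon^2\rceil$, where $K$ is a large absolute constant. Since $\epsilon<\epsilon_0<1-p$, we can choose $\delta>0$ with $\epsilon_0+2\delta\le1-p$. Let $\mathcal R$ be the set of states with $\alpha p-\delta\le\bar x\le\alpha$ and $\Delta\ge\gamma$. It is nonempty for large $N$, because $\gamma<\alpha/4$.

Use the rule of Definition 3, but draw the values $\pi_j(i)$ independently and uniformly, once and for all. Call an index $i$ *bad* for a state if $(A,i)$ does not receive the bonus or $(B,i)$ does.

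For a state in $\mathcal R$, the variable $S$ has mean $k\Delta\le2\alpha k$ and variance at most $2\alpha k$. Bernstein's inequality gives
$$\mathbb P[S\le0]\le e^{-k\gamma^2/(7\alpha)}\le e^{-K/448}.$$
Indices are bad independently. The probability that some state in $\mathcal R$ has at least $N/20$ bad indices is therefore at most $4^N2^N(2e^{-K/448})^{N/20}$, which tends to $0$ for large $K$. Each index is drawn $\mathrm{Bin}(2kN,1/N)$ times, so the reach is at most $\log N$ with probability $1-o(1)$. Fix a network with both properties.

In $\mathcal R$ we have $r_1=1$ and $r_0\le\epsilon_0+2\delta\le1-p$, so $\sigma_A-\sigma_B\ge p\gamma$. Also $1-\sigma_A=1-\alpha-(\sigma_A-\sigma_B)/2$. Given any admitted set, the next gap has mean at least the following, up to $O(1/N)$:
$$p(\sigma_A-\sigma_B)+\epsilon(1-\sigma_A)-\frac\epsilon{10}\ \ge\ \Big(p-\frac\epsilon2\Big)p\gamma+\frac{2\epsilon}5\ \ge\ \gamma-\frac52(1-p)\gamma+\frac{2\epsilon}5\ >\ \gamma+\frac\epsilon{12}.$$
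Up to $O(1/N)$, the next value of $\bar x$ has mean in $[\alpha p,\alpha p+\epsilon(1-\alpha)]$, which lies strictly inside $(\alpha p-\delta,\alpha)$. By Hoeffding's inequality, each generation leaves $\mathcal R$ with probability $e^{-\Omega(N)}$. A union bound completes the proof. ∎

### A.6 Proof of Theorem 4

**Part a).** Let $\Phi$ be nondecreasing and submodular on a Boolean cube. Its multilinear extension $\hat\Phi$ has nonnegative first derivatives and nonpositive second derivatives.

Let $P$ be a vector of nondecreasing submodular functions with values in $[0,1]$. Then $\hat\Phi\circ P$ is also nondecreasing and submodular. To see this, take $g\le g'$ and switch on a coordinate that is $0$ in both. The resulting increments of $P$ satisfy $\delta\ge\delta'\ge0$, so
$$\hat\Phi(P(g)+\delta)-\hat\Phi(P(g))\ge\hat\Phi(P(g)+\delta')-\hat\Phi(P(g))\ge\hat\Phi(P(g')+\delta')-\hat\Phi(P(g')).$$

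For $t\ge t_0$, Lemma 2 gives $\beta_t:=r_0(m_t)\ge\beta>0$ and
$$P_{v,t}(g)=\beta_tp+(1-\beta_t)\Big[(p-\epsilon)g_v+\epsilon\big(1-(1-g_v)(1-f_{v,t}(g))\big)\Big].$$
This function is at least $\beta p$. It is nondecreasing and submodular, by the preceding fact applied to the OR of two bits.

Fix $v$ and $T\ge t_0$, and let $\Phi_t(g)=\mathbb P[g_v(T)=1\mid g(t)=g]$. Then $\Phi_t=\hat\Phi_{t+1}\circ P_{\cdot,t}$, so $\Phi_t$ is nondecreasing and submodular for $t_0\le t\le T$. Since $\hat\Phi_{t+1}$ is concave along the diagonal,
$$\Phi_t(\mathbf 1)-\Phi_t(\mathbf 0)\le\Phi_{t+1}(\mathbf 1)-\hat\Phi_{t+1}(\beta p\mathbf 1)\le(1-\beta p)\big(\Phi_{t+1}(\mathbf 1)-\Phi_{t+1}(\mathbf 0)\big).$$
Any two initial states therefore give probabilities of $g_v(T)=1$ that differ by at most $(1-\beta p)^{T-t_0}$. This replaces Lemma 4. Lemma 1 does not involve the degree, so the rest of the proof of Theorem 1 is unchanged.

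**Part b).** Choose $\kappa\in(0,1-\alpha)$ with $\epsilon(1-\alpha-\kappa)>\alpha(1-p)$, and choose $d$ with $(1-\epsilon/2)^d<1/2$. Call the first $\lfloor\kappa N\rfloor$ members of each group its *club*. Club members use the referral rule of Appendix A.4, with $d$ contacts inside their own club. Everyone else uses the constant rule $1$. Start with everyone high except the club of $B$.

Consider three conditions:

- $\bar x\ge\alpha$;
- the club of $B$ has no high type;
- at least a fraction $\epsilon/2$ of the club of $A$ is high.

They hold initially. Suppose they hold now. Then $r_0=0$, so the second condition persists. Up to $O(1/N)$, the next $\bar x$ has mean at least $\alpha p+\epsilon(1-\alpha-\kappa)>\alpha$. The next high fraction in the club of $A$ has mean at least $\epsilon(1-(1-\epsilon/2)^d)>\epsilon/2$. By concentration as in (3), all three conditions hold through generation $N$ with probability $1-o(1)$.

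Let $\Delta'$ be the contribution to $\Delta$ from people outside the clubs. It starts at $0$. Its next value has conditional mean $(r_1-r_0)(p-\epsilon)\Delta'+O(1/N)$ and conditional variance $O(1/N)$. Hence $\mathbb E|\Delta'(t)|=O(N^{-1/2})$ for all $t$, and $\mathbb E|\Delta(N)|\ge\kappa\epsilon/2-o(1)$. ∎
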